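# Optimality of Bipartition Among Decomposable Encodings of NAT Causal Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a non-impeding noisy-AND tree (NAT) can be extracted from its pairwise causal interactions by searching a NAT database or by recursively bipartitioning the causes. We determine how far the database can be compressed by decomposable circuits, a model that includes search trees, decision diagrams and decomposable negation normal form. For $n$ causes, the minimum size is $\Theta(3^n)$, and bipartition attains it. Consequently, programs that use only minimum and addition need $\Theta(3^n)$ operations to compute the least cost of a NAT under arbitrary nonnegative interaction costs. If the circuit must decompose all interactions in one fixed way, as an ordered search tree does, the minimum size is $(\Theta(n/\log n))^n$. The bounds concern these circuit models and use no complexity assumptions.

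## Introduction

A NAT model expresses a conditional probability table through reinforcing and undermining interactions among $n$ causes. Its structure is determined by its pairwise causal interaction (PCI) pattern, which has one bit per pair of causes. Xiang and Liu (2014) retrieve the structure from a NAT database through a search tree. Xiang (2017) replaces both by recursive bipartition of the causes, and leaves partial and noisy patterns for future work.

The PCI patterns of NATs are the graphs known as cographs (Corneil, Lerchs, and Stewart Burlingham 1981). Hence, a NAT can be extracted from a correct full pattern in linear time (Corneil, Perl, and Stewart 1985). One NAT compatible with a partial pattern can be found in polynomial time (Golumbic, Kaplan, and Shamir 1995).

Noise is harder to handle. Finding a closest NAT is the NP-hard cograph editing problem (Liu et al. 2012), which White, Ludwig, and Böcker (2017) solve by dynamic programming in $O(3^n n)$ time. Optimizing or summing over all NATs is where a database remains useful, and a decomposable circuit that encodes the database supports such operations in one pass (for sums, if it lists each NAT once). We ask how small the circuit can be.

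| Encoding of all NATs over $n$ causes | Minimum size | Result |
|---|---|---|
| Explicit list | $(\Theta(n))^n$ | Known |
| Circuit with one fixed decomposition | $(\Theta(n/\log n))^n$ | Theorems 4 and 5 |
| Arbitrary decomposable circuit | $\Theta(3^n)$ | Theorems 1 and 2 |

The main contribution is the lower bound in the last row. A circuit may divide the $\binom n2$ bits in ways unrelated to any division of the causes. We show that this freedom saves at most a constant factor over bipartition.

Lower bounds for programs without subtraction are classical, and Jerrum and Snir (1982) obtained exact ones for the permanent and for Hamiltonian cycles. Bounds in terms of treewidth are known for independent sets (Korhonen 2021) and homomorphism polynomials (Komarath, Pandey, and Rahul 2022). We borrow the exchange of subderivations from this line of work and from knowledge compilation (Bova et al. 2016). Our way of selecting a circuit node follows the idea of a tangle (Robertson and Seymour 1991). To our knowledge, neither tight lower bound was previously known for NATs or cographs.

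## Background

Let $C$ be a set of $n$ causes and $E$ be the set of unordered pairs $xy$ of causes. A *pattern* over $A\subseteq E$ gives each pair in $A$ the bit $r$ (reinforcing) or $u$ (undermining). It is *full* if $A=E$.

A NAT is a tree directed from its roots, which are the causes, to a single leaf gate. Every gate has at least two inputs. It has type $r$ (dual) or $u$ (direct), and adjacent gates differ in type. The bit of $xy$ is the type of the gate where the paths from $x$ and $y$ first meet.

A full pattern is *valid* if it arises from a NAT, and that NAT is then unique. By Corneil, Lerchs, and Stewart Burlingham (1981), a full pattern is valid iff it has no *forbidden path*. This is a sequence $(w,x,y,z)$ of distinct causes with bit $r$ on $wx,xy,yz$ and bit $u$ on $wy,wz,xz$. The number of NATs is at least $n!/2$ (count chains of binary gates) and at most $8^n n!$ (count binary trees with typed gates).

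Xiang (2017, Theorems 1 and 2) shows that all pairs crossing a bipartition of $C$ have the same bit iff the bipartition splits no subtree feeding the leaf gate. The common bit is then the leaf type.

**Definition 1** *A* PCI circuit *is an acyclic network of nodes. Each node has a* scope $A\subseteq E$ *and holds a set of patterns over $A$.*

1. *An* input node *fixes the bits of some pairs in its scope. It holds all patterns over its scope that have these bits.*
2. *A* union node *has two operands, both with the same scope as the node. It holds the union of their sets.*
3. *A* product node *has two operands with disjoint scopes, whose union is its scope. It holds all combinations of one pattern from each operand.*

*One node with scope $E$ is the output, and the circuit* represents *the patterns held there. The* size *is the number of nodes.*

An input node may be any partial pattern, so the test of an entire bipartition costs one node. A formula or circuit in decomposable negation normal form (DNNF; Darwiche 2001) with $m$ wires gives a PCI circuit of size $O(m)$. To convert it, remove constants and make all gates binary. Then enlarge scopes where necessary by a product with an input that fixes nothing. Search trees and read-once decision diagrams are special cases.

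A *derivation* is a tree that starts at the output, continues to one operand of each union and both operands of each product, and selects a pattern at each input. The selected patterns form a full pattern. A pattern is represented iff it has a derivation. The next lemma is standard.

**Lemma 1** *Let $v$ be a node of a PCI circuit.*

1. *Suppose $v$ is a product whose operands have scopes $A_1,A_2$, and let $A_3=E\setminus(A_1\cup A_2)$. If $P_1,P_2,P_3$ have derivations through $v$, then the pattern that agrees with $P_j$ on $A_j$ for each $j$ is represented.*
2. *Suppose $v$ is an input and $P$ has a derivation through $v$. Replacing $P$ on the scope of $v$ by any pattern held at $v$ gives a represented pattern.*

Proof: For statement 1, take the derivation of $P_3$. Replace its subderivations at the two operands of $v$ by those of $P_1$ and $P_2$, respectively. For statement 2, change the selection at $v$. □

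## Encoding NATs by Bipartition

We first apply bipartition to all subsets of causes at once. This is the usual subset recursion, of the kind used by White, Ludwig, and Böcker (2017), arranged to produce each NAT exactly once.

Order the causes. For $X\subseteq C$ with $|X|\ge2$ and $t\in\{r,u\}$, let $L_t(X)$ be the set of patterns of NATs over $X$ with leaf type $t$. Let $L(X)=L_r(X)\cup L_u(X)$. For $|X|=1$, all three sets consist of the empty pattern.

For disjoint nonempty $S,Y\subseteq C$, let $B_t(S,Y)$ consist of the pattern with bit $t$ on all pairs between $S$ and $Y$. Write $\bar t$ for the type other than $t$. The recursion is

$$L_t(X)=\bigcup_{\min X\in S\subsetneq X} B_t(S,X\setminus S)\times L_{\bar t}(S)\times L(X\setminus S).\tag{1}$$

**Example 1** *Let $X=\{a,b,c\}$ and $t=r$. The term $S=\{a\}$ gives two patterns, one for each bit of $bc$. The terms $S=\{a,b\}$ and $S=\{a,c\}$ give one each. These are the four NATs over $X$ with a dual leaf.*

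**Theorem 1** *For $n\ge2$, some PCI circuit of size at most $4\cdot3^n$ represents exactly the valid patterns, each with one derivation. Each of its inputs holds one pattern over at most one pair.*

Proof: Every pattern on the right of (1) is valid with leaf type $t$. To see this, join the two NATs by a gate of type $t$ and merge adjacent gates of equal type.

Conversely, take a NAT over $X$ with leaf type $t$. All bits between $S$ and $X\setminus S$ are $t$ iff $S$ is a union of root sets of subtrees feeding the leaf, where a single cause counts as a subtree. The pattern on such an $S$ lies in $L_{\bar t}(S)$ iff there is just one subtree in the union. Since $\min X\in S$, exactly one term of (1) contains the pattern.

There are fewer than $3^n/2$ unordered pairs $\{S,Y\}$ of disjoint nonempty sets, and hence fewer than $3^n$ terms over all $X$ and $t$. Each term needs a node for $B_t(S,Y)$ and two products. The unions, including those for $L(X)$, number at most one per term. If $|S|=|Y|=1$, then $B_t(S,Y)$ is an input. Otherwise, it is the product of two smaller sets $B_t$, obtained by splitting $S$ or $Y$. One further input holds the empty pattern. □

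For $n=9$, at most 78,732 nodes thus encode all 25,637,824 NATs of both leaf types.

## Optimality Analysis

Let $n\ge7$. Designate three causes $g_1,g_2,g_3$ as *guards* and three others $a_1,a_2,a_3$ as *anchors*. Let $V$ be the set of the remaining $n-6$ causes. A *labeling* $f:V\to\{1,2,3\}$ defines three *clusters*

$$K_i(f)=\{g_i\}\cup f^{-1}(i).$$

The pattern $P_f$ has bit $r$ on the pairs inside each cluster and on the three pairs $a_ig_i$. All its other bits are $u$.

This pattern is valid. Join $f^{-1}(i)$ by a dual gate, add $a_i$ by a direct gate, and add $g_i$ by a dual gate, omitting gates with fewer than two inputs. Then join the three results by a direct gate. The NAT has at most ten gates.

Call a full pattern *framed* if it agrees with the patterns $P_f$ on all pairs that contain an anchor and on all pairs of guards. These bits do not depend on $f$.

**Lemma 2** *In a valid framed pattern, the following hold for all distinct $x,y\in V$.*

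1. *Cause $x$ has bit $r$ with at most one guard.*
2. *If $xg_i$ and $xy$ have bit $r$, then so does $yg_i$.*

Proof: If $x$ has bit $r$ with $g_i$ and $g_k$, where $i\ne k$, then $(a_i,g_i,x,g_k)$ is a forbidden path. If statement 2 fails, then $(a_i,g_i,x,y)$ is one. □

**Definition 2** *A set $A\subseteq E$* cuts *a cluster $K$ if $K$ has a bipartition into nonempty sets whose crossing pairs all lie in $A$. The set $A$ is* heavy *for $f$ if it cuts at least two of the three clusters of $f$.*

**Lemma 3** *Two disjoint sets cannot cut the same cluster. In particular, they cannot both be heavy for the same labeling.*

Proof: The crossing pairs of a bipartition of $K$ form a connected graph on $K$. Hence, any second bipartition is crossed by one of them. Two heavy sets would cut a common cluster, since there are only three clusters. □

**Theorem 2** *Let $n\ge7$. Suppose a PCI circuit represents only valid patterns, including those of all NATs with at most ten gates. Then it has at least $3^{n-6}/6$ nodes that are inputs or products.*

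Proof: We assign each labeling to an input or product node, and show that no node receives more than six labelings.

*Assigning the labelings.* Fix a derivation of $P_f$ and follow it from the output. At a union, move to the selected operand. At a product, move to an operand whose scope is heavy for $f$, and stop if there is none. At an input, stop. Assign $f$ to the final node.

The complement of the current scope is never heavy for $f$. Indeed, it is empty at the start and unchanged by a move at a union. After a move at a product, Lemma 3 applies.

Fix a node $v$ whose set $F$ of assigned labelings is nonempty. If $v$ is a product, let $A_1,A_2$ be the scopes of its operands. If $v$ is an input, let $A_1$ be its scope and $A_2=\emptyset$. In both cases, let $A_3=E\setminus(A_1\cup A_2)$. By the stopping rule:

(∗) No part $A_j$ is heavy for any $f\in F$, except possibly $A_1$ when $v$ is an input.

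For $f_1,f_2,f_3\in F$, their *mixture* is the pattern that agrees with $P_{f_j}$ on $A_j$ for each $j$. Every mixture is framed, and it is valid by Lemma 1.

*Mobile causes.* Call $x\in V$ *mobile* if $f(x)$ is not constant over $f\in F$. Suppose $f(x)=i$ and $f'(x)=k\ne i$ for some $f,f'\in F$. If $xg_i$ and $xg_k$ lay in different parts, some mixture would give both of them bit $r$, contrary to Lemma 2. Hence, for a mobile $x$, the pairs $xg_{f(x)}$ with $f\in F$ all lie in one part $A_j$. We call $j$ the *side* of $x$.

It follows that in the mixture of $f_1,f_2,f_3$, each $x\in V$ has bit $r$ with exactly one guard. For a mobile cause of side $j$, this guard is $g_{f_j(x)}$. For any other cause, it is the guard specified by all labelings in $F$. Call the index of this guard the *label* of $x$ in the mixture, and give $g_i$ the label $i$. By Lemma 2, two non-anchor causes with bit $r$ between them have equal labels.

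We claim that if $x$ is mobile with side $j$, then for every $f\in F$, the part $A_j$ cuts the cluster $K=K_{f(x)}(f)$. Choose $f'\in F$ with $f'(x)\ne f(x)$. Consider the mixture that uses $f'$ on $A_j$ and $f$ on the other parts. Divide $K$ into the causes whose label in this mixture is $f(x)$ and the rest. The first set contains the guard of $K$, and the second contains $x$. Every crossing pair has bit $u$ in the mixture, but bit $r$ in $P_f$. It therefore lies in $A_j$, which proves the claim.

If $v$ is an input, no mobile cause has side 1. Otherwise, two pairs $xg_i,xg_k$ in its scope would each take both bits among the patterns $P_f$ with $f\in F$. The input would then fix neither pair. By Lemma 1, setting both to $r$ in one of these patterns would give a represented framed pattern, contrary to Lemma 2.

*Counting.* Let $J$ be the set of sides of mobile causes, and let $f\in F$. By the claim and (∗), each $A_j$ with $j\in J$ cuts exactly one cluster of $f$. Denote its index by $\sigma_f(j)$. By the claim again, $f(x)=\sigma_f(j)$ for every mobile $x$ of side $j$.

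The other causes have constant labels over $F$, so $\sigma_f$ determines $f$. By Lemma 3, the map $\sigma_f:J\to\{1,2,3\}$ is injective. There are at most six such maps, so $|F|\le6$. As there are $3^{n-6}$ labelings, the theorem follows. □

## NAT Extraction from Noisy Patterns

Give each pair $p$ and bit $t$ a weight $w(p,t)\ge0$, and define

$$\mathrm{Best}(w)=\min_{P\text{ valid}}\sum_{p\in E}w(p,P(p)),\qquad \mathrm{Sum}(w)=\sum_{P\text{ valid}}\prod_{p\in E}w(p,P(p)).$$

If the weights are penalties for contradicting observed bits, Best is the cost of a closest NAT. If they are likelihoods of independent observations, Sum normalizes the posterior over NATs under a uniform prior. With suitable weights 0 and 1, Sum counts the NATs compatible with a partial pattern.

A *$(\min,+)$ program* is a fixed sequence of binary minimum and addition operations on the weights, real constants and earlier results. A *$(+,\times)$ program* is defined likewise, with addition, multiplication and positive constants. The passage from such programs to circuits is due to Jerrum and Snir (1982). We include it for completeness.

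**Theorem 3** *For $n\ge7$, the least number of operations in a $(\min,+)$ program that computes $\mathrm{Best}(w)$ for all $w\ge0$ lies between $3^{n-6}/6-n^2$ and $4\cdot3^n$. The same holds for $(+,\times)$ programs that compute $\mathrm{Sum}(w)$.*

Proof: For the upper bounds, evaluate the circuit of Theorem 1. Read union and product as $\min$ and $+$, or as $+$ and $\times$.

Consider a program for Best. Replacing $w$ by $\lambda w$, dividing the output by $\lambda$ and letting $\lambda\to\infty$ shows that all constants can be set to zero. Each step $v$ then computes $\min_{z\in Z_v}\langle w,z\rangle$ for a finite set $Z_v$ of nonnegative integer vectors. A minimum takes the union of two such sets, and an addition takes all pairwise sums. Let $Z$ be the output set, and let $H$ be the set of incidence vectors of valid patterns, with coordinates $(p,t)$.

Correctness for all $w\ge0$ implies that the convex hulls of $Z$ and $H$ have the same upward closure. Each $h\in H$ is a vertex of this closure, since it is the unique minimizer for the positive weights $2-h$. Thus, $H\subseteq Z$.

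Each $z\in Z$ dominates a convex combination of $H$, so its coordinate sum is at least $|E|$. If the sum equals $|E|$, then $z$ is an integer convex combination of 0/1 vectors from $H$, and hence $z\in H$. Therefore, $H$ is exactly the set of vectors of least sum in $Z$.

Wherever the operands of a minimum have different least sums, replace that step by the operand with the smaller one. By induction, each step now yields exactly its former vectors of least sum, and the output yields $H$. Discard the steps that no longer feed the output.

For each remaining step $v$, there is an integer vector $y\ge0$ with $y+Z_v\subseteq H$. So all members of $Z_v$ are patterns over one scope, namely the pairs on which $y$ vanishes. Operands of a minimum have equal scopes, and operands of an addition have disjoint scopes. The program is now a PCI circuit with at most $n^2$ inputs, and Theorem 2 applies.

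In a program for Sum, nothing cancels, so the exponent vectors produced at the output are exactly $H$. The preceding paragraph applies directly. □

The argument also covers weighted correlation clustering, in which only partitions of $C$ are allowed.

**Corollary 1** *Replace the valid patterns by those whose $r$-pairs form disjoint cliques. Then the minimum circuit size and both minimum program sizes are again $\Theta(3^n)$.*

Proof: Omit the anchors. Both statements of Lemma 2 now follow from transitivity, and the proofs of Theorems 2 and 3 are otherwise unchanged. For the upper bound, choose the clique $S$ containing $\min X$, fix the bits between $S$ and $X\setminus S$ by $B_u$, and recurse on $X\setminus S$. The all-$r$ pattern on each $S$ takes one product of a smaller such pattern with a set $B_r$. □

## Encodings with a Fixed Decomposition

Recursion (1) divides the bits differently for different NATs. A search tree that reads the bits in a fixed order cannot do so. We now determine the cost of this restriction, even when equivalent subtrees are merged.

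**Definition 3** *A* vtree *is a binary tree of subsets of $E$. Its top node is $E$, and each node with at least two pairs is partitioned into two nonempty children. A PCI circuit is* structured *if each input has a single pair as its scope and, for one vtree, the operand scopes of every product are the two children of a vtree node.*

Ordered binary decision diagrams (OBDDs), sentential decision diagrams and structured DNNFs (Pipatsrisawat and Darwiche 2008) take this form after skipped pairs are filled in along the vtree. That multiplies their size by at most a polynomial in $n$.

**Theorem 4** *The valid patterns have an OBDD, and a structured PCI circuit, of size $O\big(n\,(16n/\ln n)^n\big)$.*

Proof: Order the causes as $c_1,\dots,c_n$. Read the PCI matrix by rows, where row $m$ consists of the pairs $c_mc_k$ with $k>m$. The *residual* of an assignment to the first $m$ rows is the set of its valid continuations. Permuting $c_1,\dots,c_m$ among themselves does not change the residual.

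Let $1\le m<n$, and consider an assignment with a nonempty residual. Take a NAT that extends it, and split its gates into binary gates of the same type. The restriction of this tree to $c_1,\dots,c_m$ has at most $8^m$ possible typed shapes. Each later cause joins the restriction through a gate of one of two types, placed directly after one of its $2m-1$ nodes. These data determine the assignment up to a permutation of $c_1,\dots,c_m$. Hence, the number of nonempty residuals is at most

$$8^m(4m)^{n-m}\le 8^n m^{n-m}.$$

We have $m^{1-m/n}\le n/\ln n$. For $m\le\sqrt n$, this follows from $\ln n\le\sqrt n$. For larger $m$,

$$m^{1-m/n}\le m\exp\Big(-\frac{m\ln n}{2n}\Big)\le\frac{2n}{e\ln n}.$$

Use one state for each nonempty residual, and read the next row from it by a decision tree with fewer than $2^n$ nodes. This gives the OBDD. Delete the branches that cannot lead to acceptance. Each decision node is then a bit, a product of a bit and a successor, or a union of two of these. This gives the structured circuit. □

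For the matching lower bound, we place the guards according to the vtree. A zero-sum game identifies suitable places.

**Theorem 5** *For all sufficiently large $n$, every structured PCI circuit that represents exactly the valid patterns has at least $\big(n/(10^6\ln n)\big)^n$ nodes.*

Proof: Let $s=\lceil n/\ln n\rceil$. Let $\Delta$ be the convex set of distributions on $C$ that give each cause probability at most $1/s$.

*Choosing a vtree node.* For $A\subseteq E$, let $M_A(x,y)$ be 1 if $xy\in A$, $1/2$ if $x=y$, and 0 otherwise. By the minimax theorem, we may define

$$\mathrm{val}(A)=\max_{\mu\in\Delta}\min_{\nu\in\Delta}\mu^{\mathsf T}M_A\nu=\min_{\nu\in\Delta}\max_{\mu\in\Delta}\mu^{\mathsf T}M_A\nu .$$

The matrix $M_A$ is symmetric, and all entries of $M_A+M_{E\setminus A}$ are 1. Hence,

$$\mathrm{val}(A)+\mathrm{val}(E\setminus A)=1.$$

If $|A|\le1$, then $\mathrm{val}(A)\le2/s^2+1/(2s)<1/2$. In particular, $\mathrm{val}(E)>1/2$. So some vtree node has value at least $1/2$, while its two children $A_1,A_2$ have values below $1/2$. Let $A_3$ be the complement of that node. Then $\mathrm{val}(A_j)\le1/2$ for all three $j$.

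For each $j$, choose $\nu_j\in\Delta$ with $\mu^{\mathsf T}M_{A_j}\nu_j\le1/2$ for all $\mu\in\Delta$. Fewer than $s$ causes $x$ satisfy $\nu_j\{y:xy\in A_j\}>1/2$, since the uniform distribution on $s$ of them would violate this choice.

Call a cause *regular* if it is not such an exception for any $j$. At least $n-3s$ causes are regular. Put $\nu=(\nu_1+\nu_2+\nu_3)/3$. For every regular $x$ and every $j$,

$$\nu\{y:xy\in A_j\}\le5/6.$$

*Choosing guards.* Let $k=\lfloor s/400\rfloor$, and draw $g_1,h_1,\dots,g_k,h_k$ independently from $\nu$. Say that index $i$ *splits* $x$ if $x\notin\{g_i,h_i\}$ and the pairs $xg_i,xh_i$ lie in different parts $A_j$. For a regular $x$, this has probability at least $1-2/s-5/6\ge1/8$. By Hoeffding's inequality, every regular cause is split by at least $k/16$ indices, except with probability at most $ne^{-k/128}=o(1)$.

Say that $i$ *collides* if $g_i$ or $h_i$ equals another of the $2k$ draws. This has probability at most $4k/s\le1/100$. By Markov's inequality, more than $k/32$ indices collide with probability at most $0.32$.

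Fix an outcome that avoids both failures, and discard the colliding indices. The remaining guards $g_i,h_i$ are distinct, and every regular cause is still split by at least $k/32$ indices. Give each remaining index its own anchor $a_i$, which is not a guard. Let $V$ be the set of regular causes that are neither guards nor anchors. Then $|V|\ge n-3s-3k\ge n-4s$.

*Patterns that cannot share a node.* Let $f$ assign to each $x\in V$ a remaining index that splits it. Define $Q_f$ to have bit $r$ on the pairs $a_ig_i$ and $a_ih_i$ for all remaining $i$, and on $xg_{f(x)}$ and $xh_{f(x)}$ for all $x\in V$. All its other bits are $u$. The $r$-pairs form disjoint complete bipartite graphs, so $Q_f$ is valid.

Following the vtree from the top shows that every derivation contains a product with operand scopes $A_1,A_2$. Suppose derivations of $Q_f$ and $Q_{f'}$ share such a product, where $f(x)=i$ and $f'(x)=i'\ne i$.

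Since $i$ splits $x$, there is $y\in\{g_i,h_i\}$ such that $xy$ and $xg_{i'}$ lie in different parts. Take $Q_{f'}$ on the part containing $xg_{i'}$, and $Q_f$ on the other parts. By Lemma 1, this pattern is represented. But it contains the forbidden path $(a_i,y,x,g_{i'})$.

Hence, distinct maps $f$ use distinct product nodes. Since $n^{4s}=e^{4n+o(n)}$, the size is at least

$$(k/32)^{n-4s}\ge(k/32)^n\,n^{-4s}=\Big(\frac{(1-o(1))\,n}{12800\,e^4\ln n}\Big)^n .$$

As $12800\,e^4<10^6$, the theorem follows. □

## Remarks

Bipartition reduces the NAT database from $(\Theta(n))^n$ entries to $\Theta(3^n)$ circuit nodes, and no decomposable encoding improves on it by more than a constant factor. With a fixed decomposition, the best possible saving over the explicit list is only $(\Theta(\log n))^n$. We have not optimized the constants, and the lower bounds say little for small $n$.

The bounds do not apply to unrestricted algorithms. A program that branches on its input lies outside the model. So does fast subset convolution (Björklund et al. 2007), which uses subtraction to lower the base from 3 to 2 in many subset recursions.

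Search trees that choose the next bit adaptively and merge equivalent subtrees form an intermediate model. Theorems 2 and 4 bound their minimum size from below and above. Its precise growth is left open.

## References

Björklund, A.; Husfeldt, T.; Kaski, P.; and Koivisto, M. 2007. Fourier meets Möbius: Fast subset convolution. In *Proc. 39th ACM Symp. on Theory of Computing*, 67–74.

Bova, S.; Capelli, F.; Mengel, S.; and Slivovsky, F. 2016. Knowledge compilation meets communication complexity. In *Proc. 25th Inter. Joint Conf. on Artificial Intelligence*, 1008–1014.

Corneil, D.; Lerchs, H.; and Stewart Burlingham, L. 1981. Complement reducible graphs. *Discrete Applied Mathematics* 3(3):163–174.

Corneil, D.; Perl, Y.; and Stewart, L. 1985. A linear recognition algorithm for cographs. *SIAM J. Computing* 14(4):926–934.

Darwiche, A. 2001. Decomposable negation normal form. *J. ACM* 48(4):608–647.

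Golumbic, M.; Kaplan, H.; and Shamir, R. 1995. Graph sandwich problems. *J. Algorithms* 19(3):449–473.

Jerrum, M., and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29(3):874–897.

Komarath, B.; Pandey, A.; and Rahul, C. S. 2022. Monotone arithmetic complexity of graph homomorphism polynomials. In *Proc. 49th Inter. Colloquium on Automata, Languages, and Programming*.

Korhonen, T. 2021. Lower bounds on dynamic programming for maximum weight independent set. In *Proc. 48th Inter. Colloquium on Automata, Languages, and Programming*.

Liu, Y.; Wang, J.; Guo, J.; and Chen, J. 2012. Complexity and parameterized algorithms for cograph editing. *Theoretical Computer Science* 461:45–54.

Pipatsrisawat, K., and Darwiche, A. 2008. New compilation languages based on structured decomposability. In *Proc. 23rd AAAI Conf. on Artificial Intelligence*, 517–522.

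Robertson, N., and Seymour, P. 1991. Graph minors X: Obstructions to tree-decomposition. *J. Combinatorial Theory, Series B* 52(2):153–190.

White, W. T. J.; Ludwig, M.; and Böcker, S. 2017. Exact and heuristic algorithms for cograph editing. arXiv:1711.05839.

Xiang, Y. 2017. Extraction of NAT causal structures based on bipartition. In *Proc. 30th Inter. Florida Artificial Intelligence Research Society Conf.* AAAI Press.

Xiang, Y., and Liu, Q. 2014. Compression of Bayesian networks with NIN-AND tree modeling. In *Probabilistic Graphical Models, LNAI 8754*. Springer. 551–566.
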